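# Adaptive Submodular Scheduling in Stages: Beating 1/2 in Order, or 0.596 in Any Order, Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—A staged scheduler takes one action per stage and sees feedback before the next decision. Staged multi-armed bandits measure such a scheduler against a myopic benchmark, which earns at least half of the optimum when the reward is adaptive monotone and adaptive submodular. Without feedback, the continuous greedy algorithm raises this fraction to 1−1/e. We prove that no such improvement is possible with general correlated feedback, unless P = PSPACE. When the stages are visited in order, it is PSPACE-hard to approximate the optimal in-order scheduler within any constant above 1/2. When they may be visited in any adaptive order, which is adaptive submodular maximization under a partition matroid, it is PSPACE-hard to exceed 0.596 < 1−1/e. The hard instances are succinctly described, their rewards are coverage functions, and all their marginal gains and conditional probabilities are computable in polynomial time. With feedback alphabets of constant size, the same gaps are NP-hard. Conversely, suppose that the feedback of a stage does not depend on the action, the reward is monotone submodular in every realization, and the future can be sampled. Then 1−1/e of the in-order optimum is attainable in polynomial time, up to any constant additive error.

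**Index Terms**—Scheduling, Staged multi-armed bandits, Adaptive submodularity, Partition matroid, Hardness of approximation.

## 1 Introduction

Stream mining applications pass their data through a chain of stages, each with its own set of processing methods. The method chosen in one stage produces feedback that guides the later choices. Kanoun, Tekin, Atienza and van der Schaar [1] modeled this as the staged multi-armed bandit (S-MAB) problem. Because optimal policies are intractable in general, they measured regret against a myopic *Best First* (BF) benchmark. They supported this choice by the 1−1/e guarantee of adaptive greedy policies for adaptive submodular rewards [3].

That guarantee holds when all stages draw from a common pool of actions. If each stage has its own actions, the constraint is a partition matroid, and greedy policies guarantee 1/2 [4], [5]. For ordinary submodular functions, the loss is repaired by the continuous greedy algorithm [7]. It is therefore natural to ask whether BF is only a convenient benchmark that a better efficient scheduler could replace. We show that it cannot be replaced in the worst case, and that the obstruction survives when the order of the stages is relaxed.

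The contributions are the following. The first three concern adaptive monotone, adaptive submodular rewards with correlated feedback.

- With the stages in order, exceeding 1/2 by any constant is PSPACE-hard (Theorem 1). Thus BF has the best worst-case ratio of any polynomial-time scheduler, unless PSPACE = BPP.
- With the stages in any adaptive order, exceeding 0.596 is PSPACE-hard (Theorem 2). Under the same assumption, continuous greedy has no adaptive analogue with ratio 1−1/e, even for a partition matroid.
- The same thresholds limit the regret of polynomial-time learners, even if they are given the model (Corollary 1).
- With action-independent feedback and rewards that are monotone submodular in every realization, sampling recovers 1−1/e of the in-order optimum, up to an additive ε (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 give the model and the benchmark. Section 5 states the hardness results and their constructions, Section 6 treats action-independent feedback, and Section 7 concludes. All proofs are in the supplemental material that follows the references.

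## 2 Motivation

### 2.1 Related Work

For monotone submodular maximization under a matroid, greedy achieves 1/2 [6] and continuous greedy achieves 1−1/e [7]. The latter is optimal unless P = NP [8]. Asadpour and Nazerzadeh [9] extended the ratio 1−1/e−ε to items with independent random states.

Golovin and Krause introduced adaptive submodularity, which allows correlated states. They proved 1−1/e under a cardinality constraint [3] and 1/2 under a matroid [4]. Tang [5] proved 1/2 for the locally greedy policy, which is BF in our setting. Tekin and van der Schaar [2] studied a related myopic benchmark. To our knowledge, the best published hardness for the adaptive problem under a matroid is the bound 1−1/e inherited from the non-adaptive problem.

The closest result to Theorem 1 is due to Kapralov, Post and Vondrák [10]. They showed that no efficient online algorithm beats 1/2 for submodular welfare unless NP = RP. Their comparison is with the *offline* optimum. Ours is with the best scheduler that has the same order and the same feedback as the algorithm. Work on random arrival order [11], [12] also uses the offline optimum, and does not let the algorithm choose the order.

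PSPACE-hardness is known for exact control of restless bandits [13], and for approximating the optimal online matching policy within some constant below one [14].

### 2.2 Benefits of Predictable Gadgets

Hardness is difficult to reconcile with adaptive submodularity, because no observation may increase an expected marginal gain. Information that identifies the good actions usually does increase their gains.

We avoid this with gadgets whose current marginal gains are always known exactly. Extra information then changes no marginal gain, although it reveals which choices will harm later stages. We place that information behind a lock that is computationally hard to open. The main work for Theorem 2 is a gadget on which every order of play does badly without the information.

Several ingredients are borrowed. Golovin and Krause [3] used secret sharing to prove hardness *without* adaptive submodularity. Our lock combines the standard sharing scheme for monotone formulas [15] with the stochastic satisfiability game [16], [17]. One layer of our second gadget is a partition system of the kind used by Feige [8]. Theorem 3 runs the tabular greedy method of [19] on a scenario tree, evaluating it by nested simulation in the spirit of [20].

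## 3 System Model

A round has $l$ stages, with disjoint finite action sets $\mathcal A_1,\dots,\mathcal A_l$. At the start of the round, a realization $\Phi=(\Phi_a)_a$ is drawn from a finitely supported prior. Its coordinates may be correlated. Taking action $a$ reveals the feedback $\Phi_a$. If $S$ is the set of actions taken, the reward is $f(S,\Phi)\in[0,1]$, with $f(\emptyset,\Phi)=0$.

An *observation* $\psi$ is a set $S$ together with values of $(\Phi_a)_{a\in S}$ that have positive probability. Define

$$\Delta(a\mid\psi)=\mathrm E[f(S\cup\{a\},\Phi)-f(S,\Phi)\mid\psi].$$

We use the conditions of [3]. They are required for all observations, including those with several actions from one stage.

**Assumption 1 (adaptive monotonicity).** $\Delta(a\mid\psi)\ge0$.

**Assumption 2 (adaptive submodularity).** If $\psi'$ extends $\psi$ and does not contain $a$, then $\Delta(a\mid\psi')\le\Delta(a\mid\psi)$.

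A *coverage function* assigns to each action a subset of a weighted universe. Its value on $S$ is the weight of the union of these subsets. Coverage functions are monotone and submodular.

## 4 A Staged Scheduling Framework

### 4.1 Problem formulation

A scheduler chooses actions adaptively, at most one from each stage. An *in-order* scheduler visits the stages in increasing order. A *free-order* scheduler may use its observations to decide which unused stage to visit next. Let $\mathrm{OPT}_{\rm in}\le\mathrm{OPT}_{\rm free}$ be the largest expected rewards in the two classes.

We want hardness that does not come from inference. A family of instances, indexed by strings $x$, is called *explicit* if the following can be done in time polynomial in $|x|$:

- listing the stages and their actions;
- evaluating $f$, $\Delta(a\mid\psi)$ and $\Pr(\psi)$ exactly;
- sampling $\Phi$ conditionally on any $\psi$ (in expected polynomial time).

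### 4.2 Myopic benchmark

**Algorithm 1** The BF benchmark [1].

```
1: Start with the empty observation ψ
2: for i = 1, ..., l do
3:     Take an action a of stage i that maximizes Δ(a | ψ)
4:     Add a and its feedback to ψ
5: end for
```

The following guarantee is known [5]. A short proof is included for completeness.

**Proposition 1.** Under Assumptions 1 and 2, BF earns at least $\mathrm{OPT}_{\rm free}/2$.

**Definition of the Regret:** A learner plays $n$ rounds with independent realizations. Its *α-regret* is $\alpha n\,\mathrm{OPT}$ minus its expected total reward, where OPT is the optimum for the learner's own class of schedulers.

## 5 Limits of Efficient Scheduling

**Theorem 1.** For every $\varepsilon>0$, there is an explicit family satisfying Assumptions 1 and 2 on which it is PSPACE-hard to distinguish

$$\mathrm{OPT}_{\rm in}=1\qquad\text{from}\qquad \mathrm{OPT}_{\rm in}\le\tfrac12+\varepsilon .$$

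**Theorem 2.** There is an explicit family satisfying Assumptions 1 and 2 on which it is PSPACE-hard to distinguish

$$\mathrm{OPT}_{\rm in}=\mathrm{OPT}_{\rm free}=1\qquad\text{from}\qquad \mathrm{OPT}_{\rm free}\le0.596 .$$

In both families, $f(\cdot,\Phi)$ is a coverage function for every $\Phi$, the number of actions per stage is bounded by a constant, and each feedback is a string of polynomial length. Both gaps are also NP-hard on families whose feedback alphabet has constant size. In Theorem 1 these constants depend on $\varepsilon$.

**Corollary 1.** Fix $c>0$. Let $\alpha>1/2$ for in-order learners, or $\alpha>0.596$ for free-order learners. Unless PSPACE = BPP, there is an explicit family satisfying Assumptions 1 and 2 on which no randomized learner, even if given $x$, both runs in time $\mathrm{poly}(|x|,n)$ and has α-regret at most $\mathrm{poly}(|x|)\,n^{1-c}$.

A polynomial-time scheduler with ratio α has α-regret at most zero, so the corollary covers such schedulers too.

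### 5.1 Locking a predictable gadget

A *gadget* is a fixed finite instance. It has a hidden variable $\omega$, uniform on $\mathbb Z_q$, feedback $\sigma_a(\omega)$, and coverage rewards $f_\omega$ with rational weights of total one. Write $f_\omega(a\mid S)=f_\omega(S\cup\{a\})-f_\omega(S)$. We require two properties.

**(G1) Predictability.** For all $S$ and $a$, the gain $f_\omega(a\mid S)$ is determined by $(\sigma_b(\omega))_{b\in S}$.

**(G2) Perfect solution.** For every $\omega$, some set with one action per stage has reward one.

Let $W_{\rm in}$ and $W_{\rm free}$ be the optimal values of the gadget on its own.

Now let $\varphi(x_1,y_1,\dots,x_m,y_m)$ be a CNF formula with $r\ge1$ clauses. In the *formula game*, the $y_i$ are independent fair bits, and a player chooses $x_i$ after seeing $y_1,\dots,y_{i-1}$. Let $p(\varphi)$ be the largest achievable probability of satisfying $\varphi$.

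The instance $I(\varphi)$ uses the following random variables.

- Each clause $c$ has an independent uniform *key* $k_c\in\mathbb Z_q$. We set $\omega=\sum_c k_c$.
- For each $j\le m$, the *message* $Z_j$ is a bit string of fixed length. It encodes $y_j$ and the keys of the clauses satisfied by the value of $y_j$.
- Each message is split into *pads* $U_{1,j},\dots,U_{j,j}$, which are uniformly random subject to $U_{1,j}\oplus\dots\oplus U_{j,j}=Z_j$. Different messages are split independently.

The first $m$ stages form the *lock*. Stage $i$ has two actions, the literals $x_i$ and $\neg x_i$. The feedback of a literal consists of the keys of the clauses containing it, together with the pads $U_{i,j}$ for $j\ge i$.

The stages of the gadget come next, with feedback $\sigma_a(\omega)$. The reward is $f_\omega$ applied to the gadget actions taken. Lock actions cover nothing.

The pads hide $y_j$ until $x_1,\dots,x_j$ have all been chosen, even from a free-order scheduler. The keys hide $\omega$ until every clause is satisfied.

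**Lemma 1.** For any gadget, the instances $I(\varphi)$ form an explicit family satisfying Assumptions 1 and 2, and

$$p(\varphi)\le\mathrm{OPT}_{\rm in}\le W_{\rm in}+p(\varphi),\qquad \mathrm{OPT}_{\rm free}\le W_{\rm free}+p(\varphi).$$

### 5.2 A gadget for in-order schedulers

The universe has two points $u$ and $v$, each of weight 1/2. Stage 1 has $M$ actions, and $\omega$ selects one of them uniformly. That action covers $u$, and the others cover $v$. Stage 2 has a single action, which covers $v$. The feedback of every action is $\omega$.

**Lemma 2.** This gadget satisfies (G1) and (G2), and $W_{\rm in}\le\frac12+\frac1{2M}$.

A free-order scheduler solves this gadget by visiting stage 2 first. The next gadget has no favorable order.

### 5.3 A gadget for free-order schedulers

There are $N$ stages, grouped into $N/2$ pairs. Write $j'$ for the partner of stage $j$. Each stage has $M^2+M+1$ actions: one *good* action, $M$ *replies* and $M^2$ *lures*. The hidden variable $\omega$ assigns these types uniformly at random, independently in each stage.

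The universe has two layers.

- The first consists of points $u_1,\dots,u_N$, each of weight $2/(7N)$.
- The second is the grid $\{1,\dots,N\}^T$, with total weight $5/7$ spread uniformly. The index set $T$ contains a special index 0, one index for each pair, and one index for each action.

Writing $z$ for a grid point, the actions of stage $j$ in pair $P$ cover the following sets.

| Type | First layer | Second layer |
|---|---|---|
| good | $u_j$ | $\{z:z_0=j\}$ |
| reply $a$ | $u_j$ | $\{z:z_a=1\}$ |
| lure | $u_{j'}$ | $\{z:z_P=1\}$ |

The feedback of a good action is $\omega$. The feedback of any other action in pair $P$ says that the action is not good, and lists the lures of both stages of $P$.

The first action taken in a pair is almost surely a lure, and it covers the partner's point. The partner can then take a reply, which gains nothing in the first layer, or another lure, which gains nothing in the second. Its good action remains hidden among the replies.

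**Lemma 3.** This gadget satisfies (G1) and (G2), and

$$W_{\rm free}\le\frac{6-2\ln(5/2)}{7}+\frac1N+\frac NM<0.59535+\frac1N+\frac NM .$$

## 6 Action-Independent Feedback

The lock works because the choice of action determines what is observed. If the feedback only describes the incoming data, a scheduler can do better than 1/2.

**Assumption 3.** All actions of stage $i$ have the same feedback $F_i$. For every $F=(F_1,\dots,F_l)$, the function $f(\cdot,F)$ is monotone and submodular. We can evaluate $f$, and sample $F$ given any prefix.

Assumption 2 is not needed in this section.

**Theorem 3.** Under Assumption 3, for every $\varepsilon\in(0,1)$ there is a randomized in-order scheduler with expected reward at least

$$(1-1/e)\,\mathrm{OPT}_{\rm in}-\varepsilon .$$

It uses $(lA/\varepsilon)^{O(1/\varepsilon)}$ evaluations, samples and other operations, where $A\ge2$ bounds the number of actions per stage.

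The factor 1−1/e cannot be improved unless NP ⊆ BPP, even without feedback [8].

## 7 Conclusion

For adaptive monotone, adaptive submodular rewards with stages in order, the polynomial-time approximation threshold is exactly 1/2, unless PSPACE = BPP. The myopic benchmark of [1] attains it. Free order does not restore 1−1/e, so the adaptive problem under a partition matroid is strictly harder than its non-adaptive counterpart under the same assumption.

We have not determined the exact free-order threshold. The results here place it between 1/2 and 0.596. Our constant feedback alphabets are also large, and the constructions do not cover binary feedback.

## Supplemental Material

A randomized scheduler is a mixture of deterministic ones. It therefore suffices to prove upper bounds on expected reward for deterministic schedulers.

### A. Proof of Proposition 1

Let $a_i$ be the action of BF in stage $i$, and let $\psi_i$ be its observation before that stage. On the same realization, run BF and then an optimal free-order scheduler $\pi^*$, which ignores what BF saw. The union of the actions is the same as if $\pi^*$ had run first. By Assumption 1, its expected reward is at least $\mathrm{OPT}_{\rm free}$.

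When $\pi^*$ takes $a\in\mathcal A_i$, the combined observation extends $\psi_i$. If $a$ was already taken, its gain is zero. Otherwise, Assumption 2 bounds its conditional expected gain by $\Delta(a\mid\psi_i)\le\Delta(a_i\mid\psi_i)$. The second run thus adds at most $\sum_i\mathrm E\,\Delta(a_i\mid\psi_i)$, which is the expected reward of BF. ∎

### B. Proof of Lemma 1

**The assumptions.** Let $\psi$ be an observation whose set of gadget actions is $S$. A lock action has gain zero. For a gadget action $a$, property (G1) gives

$$\Delta(a\mid\psi)=f_\omega(a\mid S)\quad\text{for every realization consistent with }\psi. \tag{1}$$

This is nonnegative. If $\psi'$ extends $\psi$, apply (1) to both observations with one realization consistent with $\psi'$. Submodularity of $f_\omega$ then gives Assumption 2. Summing (1) along $S$ also shows that $\psi$ determines the reward $f_\omega(S)$.

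**The law of an observation.** Let $h\ge0$ be the largest integer such that $\psi$ contains an action from each of the lock stages $1,\dots,h$. Then $\psi$ determines $Z_1,\dots,Z_h$. For $j>h$, the pad $U_{h+1,j}$ is unseen. The observed pads of $Z_j$ are therefore uniform, and independent of the keys, the bits $y$ and the pads of other messages.

Call a clause *exposed* if it contains a literal taken in $\psi$ or is satisfied by one of $y_1,\dots,y_h$. Call $\psi$ *open* if all clauses are exposed, and *closed* otherwise. If the reported keys, pads and messages are mutually consistent, then

$$\Pr(\psi)=2^{-h}\,2^{-b}\,q^{-k}\,\Pr(\text{gadget feedback agrees with }\psi\mid\text{exposed keys}). \tag{2}$$

Here $k$ is the number of exposed clauses. The integer $b$ is the total length of the distinct observed pads, minus the total length of $Z_1,\dots,Z_h$. Inconsistent reports have probability zero.

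If $\psi$ is open, the exposed keys determine $\omega$. If $\psi$ is closed, some key is missing from the sum, so $\omega$ is uniform and independent of the exposed keys.

**Explicitness.** The gadget has constant size, so $f$, (1) and (2) can be evaluated in polynomial time. To sample given $\psi$, first draw $\omega$ from its posterior. Then draw the remaining keys subject to their sum, the remaining bits $y_j$, and the remaining pads subject to their XOR constraints.

**The lower bound.** An in-order scheduler learns $Z_i$, and hence $y_i$, immediately after lock stage $i$. It can therefore play optimally in the formula game. With probability $p(\varphi)$ it exposes every clause and learns $\omega$. It then earns one by (G2).

**The upper bounds.** Fix a deterministic scheduler in either class, and let $W$ be the gadget's optimal value for that class. Consider a *decoupled* experiment in which $\omega$ is drawn independently of the keys. In this experiment, stop the scheduler if its observation becomes open.

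By (2), every closed observation has the same probability in the real and decoupled experiments. Every prefix of a closed run is closed, and the reward is determined by the observation. The two experiments therefore agree on

$$\mathrm E[\text{reward}\cdot\mathbf 1\{\text{the run ends closed}\}]\qquad\text{and}\qquad\Pr(\text{the run ends closed}).$$

In the decoupled experiment, all lock feedback is independent of $\omega$. It acts as private randomness for a scheduler of the same class on the gadget alone. The first quantity is thus at most $W$.

It remains to bound the probability of opening in the decoupled experiment. A player of the formula game can simulate that experiment as follows.

1. The player draws $\omega$ and the keys, and answers gadget actions using $\omega$.
2. When the scheduler takes a literal in lock stage $i$, the player fixes $x_i$ accordingly and returns the appropriate keys.
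3. Each requested pad is a fresh uniform string, unless it is the last missing pad of some $Z_j$. In that case it is chosen to make the XOR equal to $Z_j$.

The simulation has the correct law. It reads $y_j$ only after $x_1,\dots,x_j$ have been fixed. Hence each $x_i$ depends only on $y_1,\dots,y_{i-1}$ and private randomness. Variables that the scheduler never fixes are set to zero.

An open observation satisfies every clause, so the probability of opening is at most $p(\varphi)$. Since rewards are at most one, the real expected reward is at most $W+p(\varphi)$. ∎

### C. Proofs of Lemmas 2 and 3

**Lemma 2.** Every single action has reward 1/2, and any feedback reveals $\omega$. This gives (G1). The action covering $u$, together with the action of stage 2, gives (G2). An in-order scheduler makes its stage 1 decision without feedback, so it covers $u$ with probability at most $1/M$. ∎

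**Lemma 3.** The good actions cover every $u_j$ and partition the grid. This gives (G2).

For (G1), fix any set $S$ and any $a\notin S$. If $S$ contains a good action, its feedback reveals $\omega$. Suppose it contains none. Then the feedback identifies each member of $S$ as a reply or a lure. Let $t$ be the number of replies in $S$, plus the number of pairs in which $S$ has a lure.

The set $S$ uses $t$ distinct grid coordinates, none of which is 0. It therefore leaves a fraction $(1-1/N)^t$ of the grid uncovered. The second-layer gain of $a$ is zero if $a$ is a lure and $S$ contains a lure of the same pair. In every other case, $a$ uses a new coordinate and gains

$$\frac5{7N}\left(1-\frac1N\right)^t .$$

There are now two cases.

- If $S$ does not meet the pair of $a$, then $a$ has this second-layer gain and has first-layer gain $2/(7N)$, whatever its type.
- If $S$ meets the pair of $a$, the feedback says whether $a$ is a lure. This determines both its first-layer point and its second-layer gain. The points covered by $S$ are also known.

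This proves (G1).

To bound $W_{\rm free}$, say that a step is *lucky* if it takes a good action, or if it is the first step in its pair and takes a reply. Condition on any history with no lucky step.

If the next action lies in an untouched pair, its type still has the prior distribution. The step is lucky with probability

$$\frac{M+1}{M^2+M+1}<\frac1M .$$

Otherwise, the action lies in the unused stage of a touched pair. The lures of that stage are known, but its good action is uniform among the other $M+1$ actions. The step is lucky with probability at most $1/(M+1)$. There are at most $N$ steps, so a lucky step occurs with probability at most $N/M$.

Consider a run with no lucky step. The first action in each touched pair is a lure. Let $s$ be the number of pairs whose second action is also a lure, and put $\lambda=1-s/N\in[1/2,1]$.

A reply taken second covers the same first-layer point as the preceding lure. At most $N/2+s$ first-layer points are therefore covered. A lure taken second uses the same grid coordinate as the preceding lure, so $t\le N-s=\lambda N$.

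Since $(1-1/N)^{N-1}\ge1/e$, we have $(1-1/N)^{\lambda N}\ge e^{-\lambda}-1/N$. The reward of the run is thus at most

$$\frac27\left(\frac32-\lambda\right)+\frac57\left(1-e^{-\lambda}\right)+\frac1N . \tag{3}$$

The tangent to $e^{-\lambda}$ at $\lambda=\ln(5/2)$ gives $e^{-\lambda}\ge\frac25\left(1-\lambda+\ln(5/2)\right)$. On substituting this in (3), the terms in $\lambda$ cancel, and we obtain

$$\frac{6-2\ln(5/2)}7+\frac1N .$$

Runs with a lucky step contribute at most $N/M$ to the expectation. ∎

### D. Proofs of Theorems 1 and 2 and Corollary 1

We use the following consequence of IP = PSPACE [16]; see also [17]. For every fixed $\delta>0$, it is PSPACE-hard to distinguish $p(\varphi)=1$ from $p(\varphi)\le\delta$.

Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $\delta$. The prover's bits become the $x_i$, and the coins become the $y_i$. The verifier's final circuit is converted to CNF using auxiliary $x$-variables placed last. Dummy variables make the two types alternate.

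For Theorem 1, apply Lemma 1 to the gadget of Lemma 2, with $M\ge1/\varepsilon$ and $\delta=\varepsilon/2$. If $p(\varphi)=1$, then $\mathrm{OPT}_{\rm in}=1$. If $p(\varphi)\le\delta$, then $\mathrm{OPT}_{\rm in}\le1/2+\varepsilon$.

For Theorem 2, apply Lemma 1 to the gadget of Lemma 3, with $N=10^4$, $M=10^8$ and $\delta=10^{-4}$. If $p(\varphi)=1$, both optima equal one. If $p(\varphi)\le\delta$, then

$$\mathrm{OPT}_{\rm free}\le0.59535+3\cdot10^{-4}<0.596 .$$

For constant alphabets, start from a CNF formula in which each variable occurs in at most four clauses. Satisfiability of such formulas is NP-complete [18]. There are no random variables $y_j$, so we omit the messages and pads. The proof of Lemma 1 applies with $p(\varphi)\in\{0,1\}$. Each lock feedback now consists of at most four elements of $\mathbb Z_q$, and $q$ is a constant. ∎

For Corollary 1, choose the family from Theorem 1 or Theorem 2 so that its lower value $\beta$ is smaller than $\alpha$. Choose $n=\mathrm{poly}(|x|)$ large enough that the assumed regret is at most $(\alpha-\beta)n/2$. Explicitness allows us to simulate these $n$ rounds.

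If the optimum is one, the learner's expected average reward is at least $(\alpha+\beta)/2$. If the optimum is at most $\beta$, its expected average reward is at most $\beta$, because in each round it acts as a scheduler on a fresh realization. A constant number of independent simulations distinguishes the two cases with bounded error. This places PSPACE in BPP. ∎

### E. Proof of Theorem 3

A *node* of stage $i$ is a prefix $v_i=(F_1,\dots,F_{i-1})$. By monotonicity, an optimal in-order scheduler may be assumed to skip no stage. It is then a map $\pi^*$ from nodes to actions. Put

$$J=\lceil1/\varepsilon\rceil,\qquad K=\lceil8l^2\ln(2A)/\varepsilon^2\rceil .$$

**The scheduler.** We define random maps $\pi_1,\dots,\pi_J$ from nodes to actions. Given a path $F$, mark each pair $(j,i)$ independently with probability $1/J$. Let $R_{j,i}$ contain $\pi_{j'}(v_{i'})$ for all marked pairs $(j',i')$ up to $(j,i)$ in lexicographic order. Set $R_{j,0}=R_{j-1,l}$ and $R_{0,l}=\emptyset$.

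For a node $v$ of stage $i$, draw $K$ independent samples, each consisting of a path $F$ given $v$ and a set of marks. Let $\pi_j(v)$ maximize, over $a\in\mathcal A_i$, the sample average of

$$f(R_{j,i-1}\cup\{a\},F)-f(R_{j,i-1},F).$$

The samples are independent for different $(j,v)$. They are generated when first needed and then stored. The definition is not circular: it uses $\pi_j$ only at ancestors of $v$, and otherwise uses maps with smaller index.

In stage $i$, the scheduler draws $j$ uniformly and independently, and takes $\pi_j(v_i)$.

Computing $\pi_1,\dots,\pi_j$ along one path requires computing $\pi_1,\dots,\pi_{j-1}$ along at most $lK+1$ paths. The total cost is therefore $(lA/\varepsilon)^{O(1/\varepsilon)}$.

**Progress.** Abbreviate marginal gains by $f(a\mid R)$, and put $G_j=\mathrm E f(R_{j,l},F)$. Condition on the maps used to define $\pi_j(v)$. Its $K$ samples are then independent and unbiased, with values in $[0,1]$. The Hoeffding maximal inequality shows that the expected gain of $\pi_j(v)$ falls short of that of the best action by at most

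$$2\sqrt{\frac{\ln(2A)}{2K}}\le\frac{\varepsilon}{2l}.$$

Using the independence of the marks, and then submodularity and monotonicity,

$$\begin{aligned}
G_j-G_{j-1}&=\frac1J\sum_i\mathrm E f(\pi_j(v_i)\mid R_{j,i-1})\\
&\ge\frac1J\Big(\sum_i\mathrm E f(\pi^*(v_i)\mid R_{j,l})-\frac\varepsilon2\Big)
\ge\frac1J\Big(\mathrm{OPT}_{\rm in}-G_j-\frac\varepsilon2\Big).
\end{aligned}$$

Iterating from $G_0=0$, and using $(1+1/J)^{-J}\le e^{-1}(1+1/J)$, gives

$$G_J\ge\big(1-(1+1/J)^{-J}\big)\Big(\mathrm{OPT}_{\rm in}-\frac\varepsilon2\Big)\ge(1-1/e)\,\mathrm{OPT}_{\rm in}-\varepsilon .$$

**Rounding.** Fix the maps, the path, and the set $R$ of actions included from stages other than $i$. By submodularity, including each $\pi_j(v_i)$ independently with probability $1/J$ gives expected reward at most

$$f(R,F)+\frac1J\sum_j f(\pi_j(v_i)\mid R).$$

This is exactly the expected reward of including one uniformly chosen $\pi_j(v_i)$. Making this replacement one stage at a time shows that the scheduler earns at least $G_J$. ∎
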